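# Sharp Rates for Fast Proximal Methods on Sparse Control Problems That Are Convex Only on the Admissible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast proximal methods are studied for box-constrained $L^1$ problems whose smooth part has a globally Lipschitz gradient but is convex only on the admissible set. The schemes considered evaluate the gradient at the unprojected extrapolated point, with momentum in $[0,1]$ and step size at most the inverse Lipschitz constant. Their best worst-case error after $N$ steps is shown to be of exact order $N^{-3/2}$, even if the parameters are adaptive and depend on $N$. For every fixed step size in this range, FISTA can fail to converge. The rate $\mathcal O(1/k^2)$ is recovered for small steps if the Hessian is Hölder continuous with exponent above $1/2$, while no such uniform bound holds for exponents below $1/3$. Finally, a strongly convex bilinear elliptic control problem and an initial control are constructed for which the method of Schindele and Borzì does not converge. This contradicts their theorem in the bilinear case, and a corrected version is proved.

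**Keywords:** Optimal Control, Bilinear Elliptic Equations, Sparsity, FISTA, Lower Bounds

## 1. Introduction

Control costs of $L^1$ type are used in PDE-constrained optimization to obtain controls with small support [1]. After elimination of the state, the resulting problems take the form

$$\min_{u\in U_{ad}} J(u):=\beta\|u\|_{L^1}+J_2(u),\qquad U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\}.\tag{1.1}$$

Schindele and Borzì [2] applied to (1.1) the FISTA scheme of Beck and Teboulle [3], which builds on Nesterov's extrapolation [4]. They stated an $\mathcal O(1/k^2)$ rate for elliptic equations with linear and with bilinear control.

In the bilinear case, $J_2$ is not defined on all of $L^2(\Omega)$. Accordingly, convexity and Lipschitz continuity of the gradient are imposed in [2] on $U_{ad}$ only. However, the method evaluates $\nabla J_2$ at extrapolated points $v_k$ that may leave $U_{ad}$. The proof in [2] uses its Lemma 5.3, which is stated for admissible points, at these $v_k$.

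On the other hand, it is known how to avoid such evaluations. The scheme of Auslender and Teboulle [5] stays feasible. Bonettini, Porta and Ruggiero [6] project $v_k$ and retain the rate $\mathcal O(1/k^2)$; see [7] for a nonconvex counterpart. Drori [8] showed that a smooth convex function on a convex set need not have a convex extension with the same smoothness constant. These works do not determine what is lost without the projection, and we know of no earlier result that does.

The purpose of this work is to determine this loss. Let $\nabla J_2$ be $\ell$-Lipschitz on the whole space, which is more than [2] requires, and let $J_2$ be convex on $U_{ad}$. We prove the following.

1. No deterministic choice of momenta in $[0,1]$ and step sizes at most $1/\ell$ guarantees an error below $2^{-12}\ell\|u_0-u^*\|^2N^{-3/2}$ after $N$ steps. FISTA with step size $1/(\ell\sqrt{2N})$ attains this order. Under strong convexity on $U_{ad}$ with condition number $\kappa$, reducing the error by the factor $16$ takes of the order of $\kappa^{2/3}$ steps instead of $\kappa^{1/2}$.
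2. For every fixed step size at most $1/\ell$, FISTA fails to converge on some problem that is strongly convex on $U_{ad}$.
3. If the Hessian is $\nu$-Hölder continuous with $\nu>1/2$, a sufficiently small fixed step gives the rate $\mathcal O(1/k^2)$. A uniform result of this kind is impossible for $\nu<1/3$.

The functionals in these lower bounds belong to the abstract class of [2, Section 4] and do not come from a PDE. We therefore also construct a one-dimensional bilinear problem, with a large upper control bound, that satisfies the hypotheses of [2]. For a suitable initial control, the method of [2] is well defined on this problem and does not converge. Thus Theorems 4.5 and 5.8 of [2] are false in the bilinear case. We show that the rate holds after a sufficient reduction of the step size. The linear case of [2] is not affected by our examples.

We remark that our lower bounds concern unprojected extrapolation, not all first-order methods. They use the resisting-oracle idea of [9]. Nonconvergent orbits are known as obstructions for the heavy-ball method [10] [11]. Our upper bounds use the Lyapunov function of [3], and the condition on gradient errors is that of [12].

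In the next section, we define the schemes and prove an interpolation lemma. Section 3 contains the lower bounds, and Section 4 the upper bounds. Section 5 treats the bilinear problem, and Section 6 concludes.

## 2. Extrapolated Proximal Schemes

In this section, we fix the setting. Let $\Omega$ be a bounded domain, let $\beta>0$, and let $u_a\le0\le u_b$ be constants with $u_a<u_b$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $P$ for the pointwise projection onto $[u_a,u_b]$. The projected soft thresholding is

$$\mathbb S_\tau(w):=\operatorname{argmin}_{u\in U_{ad}}\Big\{\tau\|u\|_{L^1}+\tfrac12\|u-w\|^2\Big\}.$$

By [2, Lemma 4.3], $\mathbb S_\tau(w)=P(w-\tau\xi)$ for a function $\xi$ with $|\xi|\le1$. If $u_a=0$, then $\mathbb S_\tau(w)=P(w-\tau)$.

**Algorithm 1 (Extrapolated proximal scheme).** Given $u_{-1}=u_0\in U_{ad}$, for $k=0,1,\dots$

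1. choose $b_k$ and set $v_k=u_k+b_k(u_k-u_{k-1})$;
2. choose $L_k$ and set $u_{k+1}=\mathbb S_{\beta/L_k}\big(v_k-L_k^{-1}\nabla J_2(v_k)\big)$.

The fast proximal (FP) method of [2], that is FISTA, is the case $L_k=L$, $b_0=0$ and

$$b_k=\frac{t_{k-1}-1}{t_k},\qquad t_0=1,\qquad t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2 .$$

With $t_{-1}:=0$, these parameters satisfy

$$t_k^2-t_k=t_{k-1}^2,\qquad t_{k-1}\le t_k\le t_{k-1}+1,\qquad \tfrac{k+2}2\le t_k\le k+1,\qquad 1-b_k\le\tfrac4{k+2}.\tag{2.1}$$

Moreover, $b_1=0$ and $b_k\ge1/4$ for $k\ge2$.

**Definition 2.1.** For $\alpha\ge0$, the class $\mathcal F(\ell,\alpha)$ consists of all differentiable $J_2:L^2(\Omega)\to\mathbb R$ such that $\nabla J_2$ is $\ell$-Lipschitz on $L^2(\Omega)$ and $J_2-\frac\alpha2\|\cdot\|^2$ is convex on $U_{ad}$.

For such $J_2$, problem (1.1) has a solution, which we denote by $u^*$.

**Definition 2.2.** A *parameter rule* is a deterministic choice of $b_k\in[0,1]$ and $L_k\ge\ell$. The value $b_k$ may depend on $u_0$, on the total number of steps, on the whole restriction of $J_2$ to $U_{ad}$, and on the values and gradients of $J_2$ at $v_0,\dots,v_{k-1}$. The value $L_k$ may also depend on the value and gradient at $v_k$.

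In particular, adaptive restarts are allowed. The following lemma prescribes gradients outside $U_{ad}$.

**Lemma 2.1.** *Let $(v_j)$ be a finite or countable family of points at distance at least $d>0$ from each other and from $U_{ad}$, and let $\|e_j\|\le\bar e$. Then there is $\Phi\in C^2(L^2(\Omega))$, vanishing outside the balls of radius $d/3$ about the $v_j$, such that*

$$\Phi(v_j)=0,\qquad\nabla\Phi(v_j)=e_j,\qquad\|\Phi''\|\le30\,\bar e/d .$$

*For every $\nu\in(0,1]$, the Hessian $\Phi''$ is $\nu$-Hölder continuous with constant $C\bar e\,d^{-1-\nu}$, where $C$ is absolute.*

*Proof.* Let $r=d/3$ and

$$\Phi(u)=\sum_j\langle e_j,u-v_j\rangle\big(1-\|u-v_j\|^2/r^2\big)_+^3 .$$

The supports of the terms are at distance at least $r$ from each other. With $y=(u-v_j)/r$ and $s=\|y\|\le1$, we have

$$r\,\Phi''(u)=-6(1-s^2)^2\big(e_j\otimes y+y\otimes e_j+\langle e_j,y\rangle I\big)+24(1-s^2)\langle e_j,y\rangle\,y\otimes y .$$

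The norm of this operator is at most $6s(1-s^2)(3+s^2)\bar e\le10\bar e$. It vanishes for $s=1$ and is Lipschitz in $y$ with constant $C\bar e$. Hence $\Phi''$ is Lipschitz with constant $C\bar e/d^2$. Interpolating between the two bounds gives the Hölder estimate. $\square$

## 3. Lower Bounds for Extrapolated Proximal Schemes

In this section, we take $\Omega=(0,1)$, $u_a=0$ and $u_b=1$, while $\beta>0$ is arbitrary.

The first construction rests on a simple effect. If a linear profile descends with speed $\eta$, extrapolation overshoots the lower bound by about $\eta^{3/2}$ in $L^2$. This leaves room to cancel a gradient of that size.

**Theorem 3.1.** *Let $N\ge1$, $0<\alpha\le\ell N^{-3/2}/512$ and $u_0(x)=1-x$. For every parameter rule there is $J_2\in\mathcal F(\ell,\alpha)$ such that Algorithm 1 satisfies*

$$J(u_k)-J(u^*)\ge\tfrac18\big(J(u_0)-J(u^*)\big)=\tfrac\alpha8\|u_0-u^*\|^2,\qquad0\le k\le N.\tag{3.1}$$

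*For the largest allowed $\alpha$, the right-hand side equals $2^{-12}\ell\|u_0-u^*\|^2N^{-3/2}$. Moreover, $J_2''$ is $\nu$-Hölder continuous with constant $C\alpha N^{3(1+\nu)/2}$ for every $\nu\in(0,1]$.*

*Proof.* We construct

$$J_2(u)=\frac\alpha2\|u+x\|^2-\beta\int_\Omega u\,dx+\Phi(u),$$

where $\Phi$ vanishes near $U_{ad}$. Then $J(u)=\frac\alpha2\|u+x\|^2$ on $U_{ad}$ and $u^*=0$. One step reads

$$u_{k+1}=P\big(v_k-L_k^{-1}(\alpha(v_k+x)+e_k)\big),\qquad e_k=\nabla\Phi(v_k).\tag{3.2}$$

We first run the rule with $\Phi(v_k)=0$ and with $e_k$ chosen step by step. Afterwards we show that one function $\Phi$ gives all these values.

Let $\eta=1/(4N)$, so that $\alpha/L_k\le\eta$. We show inductively that, for $k\le N$,

$$u_k=(\rho_k-x)_+,\qquad\rho_{-1}=\rho_0=1,\qquad0\le\rho_{k-1}-\rho_k\le2\eta.\tag{3.3}$$

For $k<N$, set $\sigma_k=\rho_k-b_k(\rho_{k-1}-\rho_k)$. Then $\sigma_k\ge1-2\eta(k+1)\ge1/2$, and

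$$v_k=\sigma_k-x\ \text{ on }(0,\rho_k),\qquad v_k=-b_ku_{k-1}\le0\ \text{ on }(\rho_k,1).$$

Call $k$ *marked* if $\rho_k-\sigma_k\ge\eta$.

- If $k$ is not marked, set $e_k=0$. Then (3.2) gives $\rho_{k+1}=(1-\alpha/L_k)\sigma_k$, and $\rho_k-\rho_{k+1}\le\eta+\eta$.
- If $k$ is marked, set $e_k=-\alpha\sigma_k\mathbf 1_{(0,\sigma_k)}$. Then (3.2) gives $\rho_{k+1}=\sigma_k$, and $\rho_k-\rho_{k+1}\le\rho_{k-1}-\rho_k\le2\eta$.

This proves (3.3), and $\|e_k\|\le\alpha$.

Now let $k$ be marked and $I=(\sigma_k,\rho_k)$. On $I$ we have $v_k=-(x-\sigma_k)$. Every element of $U_{ad}$ is nonnegative on $I$. So is every $v_j$ with $j<k$, because $\sigma_j\ge\rho_{j+1}\ge\rho_k$. These functions therefore have distance at least $(|I|^3/3)^{1/2}$ from $v_k$.

For $j>k$, we have $v_j=-b(\rho_k-x)$ on $I$, where $b=b_{k+1}$ if $j=k+1$ and $b=0$ otherwise. Hence

$$\|v_j-v_k\|^2\ge|I|^3\int_0^1\big(s-b(1-s)\big)^2ds=|I|^3\,\frac{1-b+b^2}3\ge\frac{|I|^3}4 .$$

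Thus every marked $v_k$ has distance at least $d:=\eta^{3/2}/2=N^{-3/2}/16$ from $U_{ad}$ and from all other $v_j$, $j<N$.

We apply Lemma 2.1 to the marked points. The resulting $\Phi$ also vanishes near the unmarked points, so it reproduces the run. We have $\|J_2''\|\le\alpha+480\alpha N^{3/2}\le\ell$, and the Hölder estimate follows from the lemma. Finally, $J(u_k)-J(0)=\alpha\rho_k^3/3$, $\rho_k\ge1/2$ and $\|u_0\|^2=1/3$. This gives (3.1). $\square$

Next, we show that the overshoot can sustain a motion forever when the step size is fixed.

**Theorem 3.2.** *For every $L\ge\ell>0$, there are $\alpha>0$, $J_2\in\mathcal F(\ell,\alpha)$ with Lipschitz continuous Hessian, and $u_0\in U_{ad}$ such that the FP method with constant $L$ satisfies*

$$\liminf_{k\to\infty}J(u_k)>J(u^*).$$

*Proof.* Choose an integer $n\ge(13000L/\ell)^2$ and set $g=1/(4n^2)$. We construct

$$J_2(u)=\frac\alpha2\|u\|^2+(Lg-\beta)\int_\Omega u\,dx+\Phi(u),$$

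where $\Phi$ vanishes near $U_{ad}$. Then $u^*=0$, and one step reads

$$u_{k+1}=P\big(v_k-g-L^{-1}(\alpha v_k+\nabla\Phi(v_k))\big).\tag{3.4}$$

*Step 1: a reference sequence.* Let $\omega_0=0$, $\omega_{k+1}=b_k\omega_k+g$ and $W_k=\omega_0+\dots+\omega_k$. By induction and (2.1), $gt_{k-1}/2\le\omega_k\le gk$. Define

$$h(j)=\frac gn\,j(j-1)(n-j),\qquad0\le j\le n.$$

Then $h(0)=h(1)=h(n)=0$ and $h(n-1)\ge gn/2$. For $1\le j\le n-1$, direct calculation gives

$$h(j-1)\le2h(j),\qquad|h(j)-h(j-1)|\le gn,\qquad|h(j+1)-2h(j)+h(j-1)|\le4g.\tag{3.5}$$

Let $I_i=(i/n,(i+1)/n)$ for $0\le i<n$, and let $\psi_m(x)=\operatorname{sign}\sin(2^m\pi nx)$ for $m\ge1$. On each $I_i$, the $\psi_m$ are orthogonal to each other and to constants. On $I_i$, we set

$$\bar u_k=\begin{cases}W_{n+i}-W_k,&0\le k\le n+i,\\(2+\psi_m)\,h(j),&k=mn+i+j,\quad m\ge1,\quad0\le j\le n.\end{cases}$$

The overlapping definitions agree, and $\bar u_k\in U_{ad}$. Let $\bar v_k$ be the corresponding extrapolated points. For $k\ge n$, write $I(k)=I_{k\bmod n}$. For $k<n$, let $I(k)=\emptyset$.

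On $I(k)$, we have $\bar u_k=\bar u_{k+1}=0$. Since $b_k\ge1/2$ for $k\ge n$, and $\omega_{n+i}\ge gn/4$, it follows that

$$\bar v_k=-b_k\bar u_{k-1}\le-gn/8\quad\text{on }I(k).\tag{3.6}$$

Outside $I(k)$, we have

$$\bar v_k\ge0,\qquad|\bar v_k-\bar u_{k+1}|\le24g.\tag{3.7}$$

Indeed, $\bar v_k=\bar u_{k+1}+g$ on $I_i$ for $k<n+i$. In the remaining cases, (3.7) follows from (3.5), $1-b_k\le4/n$ and $1\le2+\psi_m\le3$.

*Step 2: separation.* Let $k\ge n$ and $d=g\sqrt n/16$. By (3.6) and (3.7), the point $\bar v_k$ has distance at least $2d$ from $U_{ad}$ and from every $\bar v_j$ with $I(j)\ne I(k)$.

Suppose that $I(j)=I(k)$ and $j\neq k$. On this interval, the later of the two points equals $-c(2+\psi_m)$ for some $m\ge1$ and $c\ge gn/4$. The earlier one is orthogonal to $\psi_m$ there. Their distance is therefore at least $c/\sqrt n\ge2d$.

*Step 3: the functional.* Set $u_0=\bar u_0$, compute $u_1,\dots,u_n$ from (3.4) with $\Phi=0$, and set $u_k=\bar u_k$ for $k>n$. For $\alpha=0$, this is the reference sequence. Only finitely many terms depend on $\alpha$, and they do so continuously in $L^\infty$. We can thus fix $0<\alpha\le Lg/2$ such that, for all $k\ge n$:

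- $v_k$ has distance at least $d$ from $U_{ad}$ and from all other $v_j$;
- $v_k\le0$ on $I(k)$, and $|v_k-u_{k+1}|\le25g$ elsewhere.

We apply Lemma 2.1 to the points $v_k$, $k\ge n$, with

$$e_k=L(v_k-u_{k+1})\mathbf 1_{\Omega\setminus I(k)}-Lg-\alpha v_k,\qquad\|e_k\|\le27Lg.$$

Then (3.4) holds for all $k\ge0$, and

$$\|J_2''\|\le\alpha+30\cdot27\cdot16\,L/\sqrt n\le\ell .$$

By (3.6), $u_k\ge gn/8$ on $I(k+1)$ for $k>n$. Hence $J(u_k)-J(0)\ge Lg^2/8$ for these $k$. $\square$

## 4. Convergence Analysis of the Fast Proximal Method

In this section, we return to general $\Omega$, $u_a$ and $u_b$. We consider the FP method with $\nabla J_2(v_k)$ replaced by $\nabla J_2(v_k)+e_k$. Our estimates use convexity only between admissible points. We define

$$\zeta_k=(1-t_k^{-1})u_k+t_k^{-1}u^*\in U_{ad},\qquad a_k=u_{k+1}-v_k,\qquad p_k=u_{k+1}-\zeta_k,$$

$$r_k=t_k(v_k-\zeta_k),\qquad E_k=t_{k-1}^2\big(J(u_k)-J(u^*)\big)+\tfrac L2\|r_k\|^2 .$$

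Then $r_0=u_0-u^*$, and the definition of $b_{k+1}$ gives $r_{k+1}=t_kp_k$.

**Lemma 4.1.** *Let $J_2$ be convex on $U_{ad}$ and differentiable on an open set containing $U_{ad}$ and $v_k$. Set*

$$q_k=\nabla J_2(u_{k+1})-\nabla J_2(v_k),\qquad D_k=J_2(\zeta_k)-J_2(u_{k+1})+\langle\nabla J_2(u_{k+1}),p_k\rangle\ge0 .$$

*Then*

$$E_{k+1}\le E_k+t_k^2\Big(\langle q_k-e_k,p_k\rangle-D_k-\tfrac L2\|a_k\|^2\Big).\tag{4.1}$$

*Proof.* The optimality condition of the proximal step gives

$$\beta\|\zeta_k\|_{L^1}\ge\beta\|u_{k+1}\|_{L^1}+\langle La_k+\nabla J_2(v_k)+e_k,p_k\rangle .$$

By the definition of $D_k$, it follows that

$$J(\zeta_k)\ge J(u_{k+1})+\langle La_k-q_k+e_k,p_k\rangle+D_k .$$

We subtract $J(u^*)$ and multiply by $t_k^2$. Convexity on $U_{ad}$ and (2.1) give

$$t_k^2\big(J(\zeta_k)-J(u^*)\big)\le t_{k-1}^2\big(J(u_k)-J(u^*)\big).$$

Since $r_k=t_k(p_k-a_k)$, we also have

$$2t_k^2\langle a_k,p_k\rangle=\|r_{k+1}\|^2-\|r_k\|^2+t_k^2\|a_k\|^2 .$$

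Combining these relations proves (4.1). $\square$

We can now show that Theorem 3.1 is sharp.

**Theorem 4.2.** *Let $J_2\in\mathcal F(\ell,0)$ and $N\ge1$. The FP method with exact gradients and $L=\ell\sqrt{2N}$ satisfies*

$$J(u_N)-J(u^*)\le6\,\ell\,\|u_0-u^*\|^2N^{-3/2}.$$

*Proof.* We have

$$\langle q_k,p_k\rangle-\tfrac L2\|a_k\|^2\le\ell\|a_k\|\|p_k\|-\tfrac L2\|a_k\|^2\le\frac{\ell^2}{2L}\|p_k\|^2 .$$

Since $t_k^2\|p_k\|^2\le2E_{k+1}/L$, estimate (4.1) gives $(1-\frac1{2N})E_{k+1}\le E_k$. Hence $E_N\le2E_0=L\|u_0-u^*\|^2$. The claim follows from $t_{N-1}\ge N/2$. $\square$

**Remark 4.1.** Let $J_2\in\mathcal F(\ell,\alpha)$ with $\alpha>0$, and let $\kappa=\ell/\alpha$. Then $\frac\alpha2\|u_0-u^*\|^2\le J(u_0)-J(u^*)$. By Theorem 4.2, $\lceil(192\kappa)^{2/3}\rceil$ steps reduce the error by the factor $16$. By Theorem 3.1, no parameter rule guarantees this within $\kappa^{2/3}/64$ steps.

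Next, we show that more smoothness restores the rate $\mathcal O(1/k^2)$ without strong convexity.

**Theorem 4.3.** *Let $V=\{v:\operatorname{dist}(v,U_{ad})<\varrho\}$ with $\varrho>0$, and let $J_2\in C^2(V)$ be convex on $U_{ad}$. Suppose that, for some $\nu\in(1/2,1]$ and all $v,w\in V$,*

$$\|\nabla J_2(v)\|\le\Gamma,\qquad\|J_2''(v)\|\le\ell,\qquad\|J_2''(v)-J_2''(w)\|\le M\|v-w\|^\nu .$$

*Suppose that $\|e_k\|\le\varepsilon_k$ whenever $v_k\in V$, where $\varepsilon:=\sum_k(k+1)\varepsilon_k<\infty$. Then there is $L_*$, depending only on $\varrho,\Gamma,\ell,M,\nu,\varepsilon,\beta,|\Omega|$ and $u_b-u_a$, with the following property. For $L\ge L_*$ and every $u_0\in U_{ad}$, all $v_k$ lie in $V$, and*

$$J(u_k)-J(u^*)\le\frac{8L\big(\|u_0-u^*\|+2\varepsilon/L\big)^2}{(k+1)^2},\qquad k\ge1.\tag{4.2}$$

*Proof.* We first note that $J_2''(u)$ is positive semidefinite for $u\in U_{ad}$. For directions in $L^\infty$, this follows from convexity if $u$ is uniformly separated from both bounds. The general case follows by continuity and density.

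Suppose that $v_k\in V$. The set $V$ is convex, so we can define

$$\bar H=2\int_0^1(1-s)J_2''(u_{k+1}-sp_k)\,ds,\qquad\tilde H=\int_0^1J_2''(u_{k+1}-sa_k)\,ds .$$

Then $D_k=\frac12\langle\bar Hp_k,p_k\rangle$ and $q_k=\tilde Ha_k$. Moreover, $\bar H$ is positive semidefinite, because it averages Hessians at admissible points. We have

$$\gamma_k:=\|\tilde H-\bar H\|\le\min\Big\{2\ell,\ M\Big(\frac{\|r_k\|+2\|r_{k+1}\|}{t_k}\Big)^\nu\Big\}.\tag{4.3}$$

From $\langle\bar H(a_k-p_k),a_k-p_k\rangle\ge0$, we obtain for $L\ge2\ell$

$$\langle q_k,p_k\rangle-D_k-\tfrac L2\|a_k\|^2\le\gamma_k\|a_k\|\|p_k\|-\tfrac{L-\ell}2\|a_k\|^2\le\frac{\gamma_k^2}L\|p_k\|^2 .$$

Set $Z_k=(2E_k/L)^{1/2}\ge\|r_k\|$. Then (4.1) gives

$$Z_{k+1}^2\le Z_k^2+\frac{2\gamma_k^2}{L^2}Z_{k+1}^2+\frac{2t_k\varepsilon_k}LZ_{k+1}.$$

It follows that

$$\big(1-2\gamma_k^2/L^2\big)Z_{k+1}\le Z_k+2t_k\varepsilon_k/L.\tag{4.4}$$

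Indeed, this is trivial if $Z_{k+1}\le Z_k$, and otherwise we divide by $Z_{k+1}$.

Let $\Lambda=(u_b-u_a)|\Omega|^{1/2}+1$ and $\Gamma'=\Gamma+\varepsilon+\beta|\Omega|^{1/2}$. Since $2\nu>1$, we can choose $L_*$ such that

$$L_*\ge2\varepsilon,\qquad L_*^2\ge16\ell^2+4M^2(6\Lambda)^{2\nu}\sum_{j\ge0}t_j^{-2\nu},\qquad L_*>4\Lambda\Gamma'/\varrho^2 .$$

Put $Z=\|u_0-u^*\|+2\varepsilon/L\le\Lambda$. We prove by induction that $v_k\in V$ and $Z_k\le2Z$. This is clear for $k=0$. Suppose that it holds up to $k$.

By (4.3), $\gamma_j\le M(6\Lambda/t_j)^\nu$ for $j<k$, and $\gamma_k\le2\ell$. Hence $\sum_{j\le k}2\gamma_j^2/L^2\le1/2$, and so $\prod_{j\le k}(1-2\gamma_j^2/L^2)\ge1/2$. Iterating (4.4) gives $Z_{k+1}\le2Z$.

If $k+1>4\Lambda/\varrho$, then

$$\|v_{k+1}-\zeta_{k+1}\|\le2\Lambda/t_{k+1}<\varrho .$$

Otherwise, we use $\mathbb S_\tau(w)=P(w-\tau\xi)$ and the nonexpansiveness of $P$. They give $\|u_{j+1}-u_j\|\le\|u_j-u_{j-1}\|+\Gamma'/L$ for $j\le k$. Therefore

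$$\|v_{k+1}-u_{k+1}\|\le(k+1)\Gamma'/L<\varrho .$$

In both cases $v_{k+1}\in V$, which completes the induction. Finally, (4.2) follows from $E_k\le2LZ^2$ and $t_{k-1}\ge(k+1)/2$. $\square$

**Remark 4.2.** Theorem 4.3 is false for $\nu<1/3$. Fix $\ell$ and $M$, and take $\alpha=cN^{-3(1+\nu)/2}$ in Theorem 3.1, with $c>0$ small and independent of $N$. The resulting functionals satisfy the bounds of Theorem 4.3 with constants independent of $N$. Their error after $N$ steps is at least of order $N^{-3(1+\nu)/2}$, for every parameter rule. We do not decide the range $1/3\le\nu\le1/2$. Theorem 3.2 shows that, even for $\nu=1$, one cannot take $L_*$ to be a fixed multiple of $\ell$.

## 5. The Bilinear Elliptic Control Problem

In this section, we consider the reduced functional of [2],

$$J_2(u)=\tfrac12\|S(u)-z\|^2+\tfrac\alpha2\|u\|^2,\qquad S(u)=R_uf,\qquad R_u:=(A+u)^{-1}.$$

Here $A$ is a second-order elliptic operator with homogeneous Dirichlet conditions, and $f,z\in L^2(\Omega)$. The gradient is $\alpha u+py$, where $y=S(u)$ and $p=R_u^*(z-y)$. Assumption 1 of [2], which implies convexity on $U_{ad}$, is

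$$\sup_{\|h\|\le1}\|S''(u)(h,h)\|\,\|S(u)-z\|<\alpha\qquad\text{for all }u\in U_{ad}.\tag{5.1}$$

The FP method of [2] uses $L=L(J_2)$, the Lipschitz constant of $\nabla J_2$ on $U_{ad}$. We choose the following data.

**Example 1.** Let $\Omega=(0,1)$, $A=-d^2/dx^2$ and $\delta=10^{-4}$, and let

$$f=\delta\sin\pi x,\qquad z=0,\qquad\alpha=1,\qquad\beta=\delta^2/\pi^6,\qquad u_a=0,\qquad u_b=10^{16}.$$

We have not tried to optimize these constants.

For $v\in C[0,1]$, let $\lambda(v)$ be the smallest eigenvalue of $A+v$. If $\lambda(v)>0$, then $R_v$ preserves positivity, and

$$\nabla J_2(v)=v-G(v),\qquad G(v):=(R_vf)(R_v^2f)\ge0 .$$

The maps $\lambda$ and $G$ are continuous in the maximum norm, the latter on $\{\lambda>0\}$.

**Lemma 5.1.** *In Example 1, the following statements hold.*

*i) If $v\ge-8-w$ with $w\ge0$ and $\|w\|_{L^1}\le1/4$, then $\lambda(v)>0$ and $G(v)\le8\delta^2$.*

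*ii) If $\lambda(v)>0$ and $v\le1$, then $G(v)\ge\|G(v)\|_\infty/25$ on $[1/4,3/4]$.*

*iii) If $v_j\to v$ uniformly, $\lambda(v_j)>0$ and $\lambda(v)=0$, then $\|G(v_j)\|_\infty\to\infty$.*

*iv) Condition (5.1) holds, $\|J_2''-I\|\le48\delta^2$ on $U_{ad}$, and $u^*=0$. With $L=L(J_2)$ and $\theta=1-1/L$, we have $10^{-12}\le\theta\le10^{-6}$ and $\beta/L\le7\theta$.*

*Proof.* i) For $\varphi\in H_0^1(0,1)$, we have $\|\varphi\|_\infty\le\frac12\|\varphi'\|$. Hence

$$\int_0^1(\varphi'^2+v\varphi^2)\,dx\ge\Big(1-\frac8{\pi^2}-\frac1{16}\Big)\|\varphi'\|^2\ge\frac18\|\varphi'\|^2 .$$

It follows that $\|R_vg\|_\infty\le2\|g\|_{L^1}$. Thus $R_vf\le2\delta$ and $R_v^2f\le4\delta$.

ii) Both factors $y$ of $G(v)$ are nonnegative and satisfy $-y''+y\ge0$. Let $y$ attain its maximum at $x_0$. We compare $y$ with a multiple of $\sinh x$ on $[0,x_0]$, and with a multiple of $\sinh(1-x)$ on $[x_0,1]$. On $[1/4,3/4]$, this gives

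$$y\ge\|y\|_\infty\sinh(1/4)/\sinh1\ge\|y\|_\infty/5 .$$

iii) Let $\varphi_j$ be the normalized positive first eigenfunction of $A+v_j$. Then

$$\int_0^1G(v_j)\,dx=\langle f,R_{v_j}^3f\rangle\ge\langle f,\varphi_j\rangle^2/\lambda(v_j)^3 .$$

The numerator has a positive limit, and the denominator tends to zero.

iv) The estimate for $R_v$ in i) holds for every $u\in U_{ad}$. For $\|h\|\le1$ and $y=S(u)$, it bounds $y$, $S'(u)h=-R_u(hy)$ and $S''(u)(h,h)=2R_u(hR_u(hy))$ by $2\delta$, $4\delta$ and $16\delta$, respectively. This proves (5.1) and the Hessian bound. Since $G(0)=\beta\sin^2\pi x\le\beta$, the control $0$ is optimal.

For constant controls $c\ge0$, we have $J_2(c)=\frac{\delta^2}{4(\pi^2+c)^2}+\frac{c^2}2$. Differentiating twice at $c=0$ gives the lower bound in

$$\frac{3\delta^2}{2\pi^8}\le L-1\le48\delta^2 .$$

The bounds on $\theta$ follow, and $\beta/(L\theta)=\beta/(L-1)\le2\pi^2/3<7$. $\square$

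The next proof is a shooting argument in the spirit of Ważewski [13].

**Theorem 5.2.** *In Example 1, there is a constant initial control $u_0\equiv c\in U_{ad}$ for which the FP method with $L=L(J_2)$ has the following properties. All operators $A+v_k$ are coercive, and*

$$\inf_{k\ge1}\|u_k-u^*\|>0,\qquad\inf_{k\ge1}J(u_k)>J(u^*).$$

*Proof.* For $c\in[0,u_b]$, we compute

$$u_{k+1}=P\big(\theta v_k+(G(v_k)-\beta)/L\big)\tag{5.2}$$

as long as $\lambda(v_k)>0$. Let $K=5000$ and $m(u)=\|(u-8)_+\|_{L^1}$. We say that $c$ *passes* at an odd index $k$ if $u_k$ is defined, $m(u_k)\ge1/4$ and $\|u_k\|_\infty\le K$.

Suppose that there is a first odd $k$ at which $c$ does not pass. We call $c$ *low* if $u_k$ is defined and $m(u_k)<1/4$. We call $c$ *high* if $\lambda(v_{k-1})\le0$ or $\|u_k\|_\infty>K$. Step 1 shows that these are the only possibilities.

*Step 1: the even iterates.* If $c$ passes at all odd indices up to the odd index $k$, then $u_{k+1}$ is defined, and

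$$\theta(u_k-8)_+\le u_{k+1}\le\tfrac12,\qquad-u_k\le v_{k+1}\le1-u_k/4.\tag{5.3}$$

To see this, note that $u_k-\frac12\le v_k\le2K$. For $k=1$ this holds because $v_1=u_1$, and for $k\ge3$ it follows inductively from $u_{k-1}\le\frac12$. By Lemma 5.1 i), $u_{k+1}$ is defined and $u_{k+1}\le2K\theta+8\delta^2\le\frac12$. Also $u_{k+1}\ge P(\theta(v_k-7))\ge\theta(u_k-8)_+$. The bounds on $v_{k+1}$ follow from $\frac14\le b_{k+1}\le1$.

*Step 2: the odd iterates.* Let $k$ be odd, let $c$ pass at all earlier odd indices, and let $u_k$ be defined. Then

$$u_k\ge\frac{\|u_k\|_\infty-1}{25}-1\qquad\text{on }[1/4,3/4].\tag{5.4}$$

For $k=1$, the oscillation of $u_1$ is at most $8\delta^2$, which suffices. For $k\ge3$, estimate (5.3) gives $-K\le v_{k-1}\le1$, so that $|\theta v_{k-1}-\beta/L|\le1$. Then (5.4) follows from (5.2) and Lemma 5.1 ii).

In particular, $\|u_k\|_\infty\ge K$ implies $u_k\ge198$ on $[1/4,3/4]$. Hence no $c$ is both low and high.

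*Step 3: the cases of equality.* Let $c$ pass at all odd indices up to the odd index $k$.

- If $m(u_k)=1/4$, then Lemma 5.1 i) applies to $v_{k+1}$ by (5.3). Hence $u_{k+2}\le\theta+8\delta^2$, and $c$ is low.
- If $\|u_k\|_\infty=K$, then $v_{k+1}\le-48<-4\pi^2$ on $[1/4,3/4]$. Since $4\pi^2$ is the first Dirichlet eigenvalue of this interval, $\lambda(v_{k+1})<0$, and $c$ is high.

*Step 4: openness.* Wherever finitely many iterates are defined, they are also defined for nearby initial values and depend continuously on them.

Let $c$ be low, with first failure at $k$. By Steps 2 and 3, $\|u_j\|_\infty<K$ for all odd $j\le k$. These inequalities and $m(u_k)<1/4$ persist near $c$. Hence all nearby values are low.

Let $c$ be high, with first failure at $k$. By Step 3, $m(u_j)>1/4$ for all odd $j<k$. Thus nearby values either are high at an earlier index or pass at all odd $j<k$. The conditions $\|u_k\|_\infty>K$ and $\lambda(v_{k-1})<0$ are open. It remains to consider $\lambda(v_{k-1})=0$. In that case, each sufficiently close value has either $\lambda(v_{k-1})\le0$ or, by Lemma 5.1 iii), $\|u_k\|_\infty=u_b>K$. Hence all nearby values are high.

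*Step 5: conclusion.* The value $c=0$ is low, because $u_1=0$. The value $c=u_b$ is high, because $u_1\ge\theta(u_b-7)>K$. Two disjoint, nonempty, relatively open sets cannot cover $[0,u_b]$. Therefore some $c$ passes at every odd index.

For this $c$, all $\lambda(v_k)$ are positive. By (5.3), $\|u_k\|\ge\|u_k\|_{L^1}\ge\theta/4$ for all $k\ge1$. Strong convexity on $U_{ad}$ gives $J(u_k)-J(0)\ge\frac14\|u_k\|^2\ge\theta^2/64$. $\square$

**Remark 5.1.** The stopping test of [2] does not end this run if its tolerance is small. With its free constant set to one, the tested residual is $u_k-T(u_k)$, where $T(u)=\mathbb S_\beta(u-\nabla J_2(u))$. By Lemma 5.1 iv), $T$ is a contraction on $U_{ad}$ with constant below $1/2$. Hence the residual has norm at least $\frac12\|u_k-u^*\|\ge\theta/8$.

Exact solves are a special case of inexact ones, so Theorem 5.2 contradicts both Theorem 4.5 and Theorem 5.8 of [2]. We do not claim that such initial controls are generic.

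We complete this section with a corrected convergence theorem for general data. We assume that

$$\|R_ug\|_{L^\infty}\le C_0\|g\|\qquad\text{for all }u\in U_{ad},\ g\in L^2(\Omega).\tag{5.5}$$

This is estimate (2.9) of [2].

**Corollary 5.3.** *Let (5.5) hold, and let $J_2$ be convex on $U_{ad}$. In step $k$, let the state and adjoint equations be solved with $L^2$ residuals at most $\varepsilon_k$, where $\sum_k(k+1)\varepsilon_k<\infty$. Then there is $L_*$ such that, for every $L\ge L_*$ and every $u_0\in U_{ad}$, the inexact FP method is well defined and*

$$J(u_k)-J(u^*)=\mathcal O(1/k^2).$$

*Proof.* Multiplication by $h\in L^2$ maps $L^\infty$ to $L^2$ with norm $\|h\|$. Let $V$ be as in Theorem 4.3, with $\varrho=1/(2C_0)$. The Neumann series

$$R_{u+h}=R_u\sum_{j\ge0}(-hR_u)^j$$

shows that $R_v:L^2\to L^\infty$ has norm at most $2C_0$ for all $v\in V$. Expanding in the same way about $v$ shows that $S$ is analytic on $V$, with uniformly bounded derivatives of each order. Thus $J_2$ satisfies the hypotheses of Theorem 4.3 with $\nu=1$.

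For $v_k\in V$, the computed state $\tilde y$ and adjoint $\tilde p$ satisfy $\|\tilde y-y\|_{L^\infty}+\|\tilde p-p\|\le C\varepsilon_k$. Since the $\varepsilon_k$ are bounded,

$$\|e_k\|\le\|\tilde p-p\|\,\|\tilde y\|_{L^\infty}+\|p\|\,\|\tilde y-y\|_{L^\infty}\le C'\varepsilon_k .$$

Theorem 4.3 now applies. $\square$

In particular, the corollary covers assumption (5.1) and the tolerances $\varepsilon_0/(k+1)^3$ used in [2].

## 6. Conclusion

Proximal schemes with unprojected extrapolation were analysed for functionals that have a Lipschitz gradient and are convex only on the admissible set. With momenta in $[0,1]$ and step sizes at most $1/\ell$, the optimal worst-case rate is $N^{-3/2}$, and no fixed step size guarantees convergence of FISTA. A projection as in [6] therefore improves the attainable rate.

For bilinear elliptic problems that are convex on the admissible set, the step size $1/L(J_2)$ can lead to nonconvergence. Under (5.5), a sufficiently small fixed step gives the rate $\mathcal O(1/k^2)$. The Hölder exponent of the Hessian at which this rate becomes uniformly attainable lies between $1/3$ and $1/2$, and its exact value remains open.
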